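# Gain Scheduling of Linear Coherent Quantum Controllers: A Topological Count of Vacuum Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear quantum plants which depend continuously on a parameter in a $d$-dimensional cube and are stabilizable and detectable through $k$ control and $k$ feedback fields. We ask when a stabilizing coherent controller can be chosen continuously in the parameter. Classical controllers can always be so chosen. If the controller has at least one vacuum input field, the problem is shown to be equivalent to solving the physical realizability constraints on the Youla-Kučera parameter continuously on the imaginary axis, with no requirement of stability or rationality. If $d\geqslant1$ and the feedthrough matrix of the control channel does not have the eigenvalue one, then $\min\{\lceil d/2\rceil,2k\}$ vacuum fields suffice. A topological obstruction shows that this is the exact worst-case number. For stable plants, the exact number is $\min\{\lceil d/2\rceil,k\}$. The controllers may be active, and their order and performance are not restricted.

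## 1 Introduction

A coherent feedback controller is a quantum system which exchanges bosonic fields with the plant without measuring them. In the linear case, its coefficients must obey physical realizability (PR) conditions. The usual way to meet these conditions is to give the controller additional input fields in the vacuum state. James, Nurdin and Petersen [1] showed that prescribed controller dynamics can be completed in this way, and Vuglar and Petersen [2] found the least number of fields for a given strictly proper model. The recent design in [3] uses one vacuum field for each control field. Every such field is an extra port and a source of noise, so their number is a basic measure of the cost of a controller.

Optical plants have adjustable parameters, such as detunings and pump amplitudes, and it is natural to tune the controller together with them. In classical control, this is known as gain scheduling, and it meets no obstruction. A continuous family of stabilizable and detectable plants has a continuous family of stabilizing controllers [4, 5]. Moreover, local designs can be interpolated, because the stable Youla-Kučera parameters form a convex set [6].

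Sichani and Petersen [7], extending their work with Vladimirov [8], showed that the Youla-Kučera parameter of a coherent controller is subject to a quadratic equation. This removes the convexity on which interpolation relies. They also proved that a plant with a $(J,J)$-unitary control channel cannot be stabilized by a $(J,J)$-unitary controller. Their equation raises a question which appears not to have been considered. If every plant in a continuous family can be stabilized coherently, can this be done continuously, and with how many vacuum fields?

The present paper answers this question for families over a $d$-dimensional cube, with $k$ control and $k$ feedback fields. Theorem 8 shows that, once one vacuum field is available, stability of the Youla-Kučera parameter is no longer an obstruction: any continuous solution of the PR constraints on the imaginary axis can be replaced with a stable rational one. What remains is a topological problem. Under a well-posedness assumption, which holds for strictly proper control channels, one field suffices for a single plant and $\min\{\lceil d/2\rceil,2k\}$ fields suffice for $d\geqslant1$, whatever the order of the plant (Theorem 12). Theorem 15 gives families of PR plants which need this many fields, even after a small perturbation. Thus, in the worst case, every two scheduling parameters cost one vacuum field, until $2k$ fields are reached.

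In comparison with [1, 2], where fields are added to a given controller, the minimum here is taken over all stabilizing linear coherent controllers of all orders. Theorem 8 has the form of an Oka principle [9], although its proof is direct. The constructions use Eichler transformations [10] and the cancellation of poles by all-pass factors, as in Darlington synthesis. The dimension count in Lemma 11 is modelled on Vaserstein's computation of stable rank [11]. A formulation of classical parameter-dependent feedback as a section problem can be found in [12].

Section 2 fixes the notation, and Section 3 formulates the scheduling problem. Section 4 adapts the Youla-Kučera parameterization to families. Section 5 proves the frequency-wise criterion. Sections 6 and 7 establish the upper and lower bounds, and Section 8 concludes. Appendices A and B contain facts on rational families and on PR completions of plants.

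## 2 Notation

The transpose, complex conjugate and conjugate transpose are denoted by $(\cdot)^{\rm T}$, $\overline{(\cdot)}$ and $(\cdot)^*$. Tuples of vectors are regarded as columns. We write $\Gamma^\sim(s):=\Gamma(-\bar s)^*$, so that $\Gamma^\sim=\Gamma^*$ on the circle $\mathbb T:=i\mathbb R\cup\{\infty\}$. The unitary group of order $r$ is $\mathrm U(r)$, and $\gamma(s):=1/(s+1)$.

A *field* is a pair of quadratures. For $r$ fields, with $r$ clear from the context, let

$$
J:=I_r\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad E:=I_r\otimes\frac1{\sqrt2}\begin{bmatrix}1\\-i\end{bmatrix}.
$$

The matrix $[E\ \ \overline E]$ is unitary, and

$$
iJ=EE^*-\overline EE^{\rm T}. \tag{1}
$$

The parameter $x$ ranges over $\mathcal X:=[-1,1]^d$, and $\mathcal Z:=\mathcal X\times\mathbb T$. A function on $\mathcal Z$ is called *real* if $f(x,\bar s)=\overline{f(x,s)}$. The argument $x$ is often omitted.

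Let $\mathcal L$ be the ring of proper fractions in $s$ whose numerator and denominator have real coefficients continuous in $x$, the denominator being monic of fixed degree with no imaginary zeros. Let $\mathcal H\subset\mathcal L$ consist of the fractions whose denominator can be chosen Hurwitz for all $x$. Finally, $\mathcal L_{\mathbb C}:=\mathcal L+i\mathcal L$. Properties of these rings are collected in Lemma 17 of Appendix A.

We repeatedly use the fact that a null-homotopic map into the base of a fibre bundle has a continuous lift. This applies to every map defined on a cube or a ball.

## 3 Families of Linear Quantum Systems and Coherent Feedback

A real state-space model $(A_K,B_K,C_K,D_K)$ of even order is PR, with the canonical commutation matrix, if $D_K$ is orthogonal and symplectic and

$$
A_KJ+JA_K^{\rm T}+B_KJB_K^{\rm T}=0,\qquad C_KJ+D_KJB_K^{\rm T}=0. \tag{2}
$$

Such models describe open quantum harmonic oscillators [1, 7].

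**Lemma 1** [7, Section 5]. *A square proper real rational matrix $K$ has a minimal realization which is PR if and only if $K^\sim JK=J$ and $K(\infty)$ is orthogonal.*

Internal stability depends only on the channel of the plant from its $k$ control fields $u$ to its $k$ feedback fields $y$. This channel has the transfer matrix

$$
P(x,s)=C(x)(sI-A(x))^{-1}B(x)+D(x)
$$

of order $\mu:=2k$. A *plant family* is a quadruple $(A,B,C,D)$ of real matrices, continuous on $\mathcal X$, which is stabilizable and detectable for every $x$. The existence results below do not use physical realizability of the plant.

A controller with $p$ vacuum fields is a PR system $K:(y,w)\mapsto(u,z)$, where $w$ consists of $p$ exogenous input fields and $z$ of $p$ exogenous output fields. Its transfer matrix has order $m:=\mu+2p$. In the framework of [7, Section 4], it is connected to the block $\mathbf P:=\operatorname{diag}(P,0_{2p})$.

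**Definition 2.** A *$p$-field schedule* for a plant family is a family of PR controllers with $p$ vacuum fields, with a fixed state dimension and with matrices continuous on $\mathcal X$, such that the closed loop is well-posed and has a Hurwitz state matrix for every $x$.

A $p$-field schedule yields a $(p+1)$-field schedule, by passing the extra input directly to the extra output.

## 4 The Youla-Kučera Parameterization for Families

### 4.1 Stable Factorization

Fix continuous matrices $F(x)$ and $L(x)$ such that $A+BF$ and $A+LC$ are Hurwitz. They can be obtained from the stabilizing solutions of Riccati equations with identity weights [4]. The matrix

$$
\Xi=\begin{bmatrix}M&U\\N&V\end{bmatrix}:=
\left[\begin{array}{c|cc}A+BF&B&-L\\\hline F&I&0\\C+DF&D&I\end{array}\right] \tag{3}
$$

and its inverse have entries in $\mathcal H$, and $P=NM^{-1}$. The corresponding matrix $\boldsymbol\Xi$ for $\mathbf P$ has the blocks $\mathbf M=\operatorname{diag}(M,I)$, $\mathbf U=\operatorname{diag}(U,0)$, $\mathbf N=\operatorname{diag}(N,0)$ and $\mathbf V=\operatorname{diag}(V,I)$. For each $x$, the stabilizing controllers are

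$$
K=(\mathbf U+\mathbf MQ)W^{-1},\qquad W:=\mathbf V+\mathbf NQ, \tag{4}
$$

where $Q\in\mathcal{RH}_\infty$ and $\det W(\infty)\ne0$; see [13, Chapter 12]. We partition $Q$ into blocks $Q_{ij}$ according to $m=\mu+2p$. Define $\Pi$, $\Lambda$ and $\Phi$ by

$$
\Xi^\sim J_T\Xi=\begin{bmatrix}\Pi&\Lambda\\-\Lambda^\sim&\Phi\end{bmatrix},\qquad J_T:=\operatorname{diag}(J,-J), \tag{5}
$$

and put $\boldsymbol\Pi=\operatorname{diag}(\Pi,J)$, $\boldsymbol\Lambda=\operatorname{diag}(\Lambda,0)$ and $\boldsymbol\Phi=\operatorname{diag}(\Phi,-J)$. Substitution of (4) turns $K^\sim JK=J$ into

$$
\boldsymbol\Phi+Q^\sim\boldsymbol\Lambda-\boldsymbol\Lambda^\sim Q+Q^\sim\boldsymbol\Pi Q=0. \tag{6}
$$

This is the constraint of [7, Section 7], with the sign of the third term adjusted to account for $J^\sim=-J$.

### 4.2 Frequency-wise Solutions

**Definition 3.** A *frequency-wise solution with $p$ fields* is a continuous real function $Q:\mathcal Z\to\mathbb C^{m\times m}$ which satisfies (6) at every point, with $\sim$ read as $*$, and for which $W(\infty)$ is nonsingular and the matrix $K(\infty)$ in (4) is orthogonal for every $x$.

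Such a function need not be rational or have an analytic extension. To interpret (6), introduce the coordinates $(\xi,\zeta)$ by $(u,y)=\Xi(\xi,\zeta)$. At a point of $\mathcal Z$, equation (6) says that the nondegenerate form

$$
\mathcal J:=u^*Ju-y^*Jy+z^*Jz-w^*Jw \tag{7}
$$

vanishes on the graph $(\xi,z)=Q(\zeta,w)$. By (1), we have $i\mathcal J=|v_+|^2-|v_-|^2$, where

$$
v_+:=(E^*u,\ E^{\rm T}y,\ E^*z,\ E^{\rm T}w),\qquad v_-:=(E^{\rm T}u,\ E^*y,\ E^{\rm T}z,\ E^*w).
$$

Hence the graph of a frequency-wise solution is also described by

$$
v_+=Sv_-, \tag{8}
$$

with a continuous function $S:\mathcal Z\to\mathrm U(m)$.

We will also need the value of $\mathcal J$ off the graph. If $\eta:=(\zeta,w)$ and $(\xi,z)=Q\eta+h$, then (6) gives

$$
\mathcal J=h^*\boldsymbol\Pi h+h^*Y\eta-\eta^*Y^*h,\qquad Y:=\boldsymbol\Lambda+\boldsymbol\Pi Q. \tag{9}
$$

Since $\mathcal J$ is nondegenerate, $Y$ is nonsingular everywhere on $\mathcal Z$.

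**Lemma 4.** *The Youla-Kučera parameter of a $p$-field schedule is a frequency-wise solution.*

**Proof.** Only the continuity of $Q$ needs verification. It follows from

$$
\boldsymbol\Xi\begin{bmatrix}0&Q\\0&I\end{bmatrix}\boldsymbol\Xi^{-1}=\begin{bmatrix}K\\I\end{bmatrix}(I-\mathbf PK)^{-1}\begin{bmatrix}-\mathbf P&I\end{bmatrix},
$$

where both sides are the projection onto the graph of the controller along that of the plant. The right-hand side is a closed-loop transfer matrix with a continuous Hurwitz realization, and is therefore continuous on $\mathcal Z$. ∎

This proof uses only the continuity of the closed-loop frequency response. The lower bounds of Section 7 therefore also apply if continuity is understood in that sense and the controller order is allowed to depend on $x$.

**Lemma 5.** *A frequency-wise solution with entries in $\mathcal H$ defines a $p$-field schedule through (4).*

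**Proof.** For each $x$, the controller $K$ has a minimal PR realization by Lemma 1, and this realization stabilizes the plant. We first show that its order $n_K$ does not depend on $x$.

Let $\kappa$, $\alpha$ and $\chi$ be the characteristic polynomials of $A_K$, $A+BF$ and the closed-loop state matrix. Write $\doteq$ for equality up to a nonzero constant. By (2), we have $A_K-B_KD_K^{-1}C_K=-JA_K^{\rm T}J^{-1}$, so that $\det K\doteq\kappa^\sim/\kappa$. Since $\det M=\det(sI-A)/\alpha$, the standard formula for $\chi$ gives

$$
\delta:=\det M\,\det(I-\mathbf PK)\doteq\frac{\chi}{\alpha\kappa}.
$$

Equations (4) and $K^\sim JK=J$ imply

$$
\det\Xi=\delta\det W,\qquad Y=\mathbf M^\sim(I-\mathbf P^\sim K^\sim)JKW.
$$

Consequently,

$$
\det Y\doteq\frac{\chi^\sim\,\alpha}{\chi\,\alpha^\sim}\,\det\Xi. \tag{10}
$$

Here $\chi$ and $\alpha$ are Hurwitz, and $\det\Xi$ is a unit of $\mathcal{RH}_\infty$. Thus the number of zeros minus the number of poles of $\det Y$ in the right half-plane is $\deg\chi-\deg\alpha=n_K$. Since $\det Y$ is continuous and nonzero on $\mathcal Z$, the argument principle shows that $n_K$ is constant.

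The Markov parameters of $K$ are continuous in $x$. Locally, a fixed nonsingular submatrix of order $n_K$ of their Hankel matrix yields a continuous minimal realization. Two such realizations differ by a unique continuous similarity transformation. The minimal realizations therefore form a principal bundle over the cube, which has a continuous section $(A_K,B_K,C_K,D_K)$.

By Lemma 1, the linear equations

$$
A_K\Theta+\Theta A_K^{\rm T}+B_KJB_K^{\rm T}=0,\qquad C_K\Theta+D_KJB_K^{\rm T}=0
$$

have a nonsingular antisymmetric solution $\Theta$. A solution of the homogeneous equations satisfies $C_KA_K^j\Theta=0$ for all $j$, and vanishes by observability. Hence $\Theta$ is unique and continuous. Lift it through the bundle projection $\Sigma\mapsto\Sigma J\Sigma^{\rm T}$, defined on real nonsingular matrices. The continuous state transformation $\Sigma^{-1}$ then gives (2). ∎

## 5 A Frequency-wise Criterion for Coherent Gain Scheduling

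We will make a frequency-wise solution first rational and then stable.

**Lemma 6.** *If there is a frequency-wise solution with $p$ fields, then there is one with entries in $\mathcal L$ and the same value at $s=\infty$.*

**Proof.** Complex conjugation of the signals replaces $(v_+,v_-)$ with $(\overline{v_-},\overline{v_+})$. Hence $Q$ is real if and only if the function in (8) satisfies $S(\bar s)=S(s)^{\rm T}$.

We construct a continuous $g:\mathcal Z\to\mathrm U(m)$ with $S(s)=g(s)g(\bar s)^{\rm T}$. At $s=0$ and $s=\infty$, lift $S$ over $\mathcal X$ through the bundle projection $g\mapsto gg^{\rm T}$ of $\mathrm U(m)$ onto the symmetric unitary matrices. Any two maps $\mathcal X\to\mathrm U(m)$ are homotopic, so $g$ extends to the lower half of $\mathbb T$. On the upper half, put $g(s):=S(s)g(\bar s)^{-\rm T}$. The definitions agree at $0$ and $\infty$, and the required identity on the lower half follows by transposition.

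Approximate $g$ by $\widehat g$ as in Lemma 17(c), and let $\widehat S(s):=\widehat g(s)\widehat g(-s)^{\rm T}$. This function is unitary on $\mathcal Z$, has the same symmetry as $S$, and equals $S$ at infinity. Parameterize the subspace $v_+=\widehat Sv_-$ by $v_-$, so that $(\xi,z)=Z_1v_-$ and $(\zeta,w)=Z_2v_-$, with matrices $Z_1,Z_2$ over $\mathcal L_{\mathbb C}$. If the approximation is close enough, $Z_2$ is nonsingular on the compact set $\mathcal Z$. Then $Z_1Z_2^{-1}$ is the required solution. ∎

The next lemma changes one column of $Q_{11}$, modulo stable functions, without increasing the number of fields. The change needs an auxiliary input field. This field is taken from an exogenous output of the controller, after squeezing and all-pass filtering.

**Lemma 7.** *Let $p\geqslant1$, and let $Q$ be a frequency-wise solution with entries in $\mathcal L$. Let $1\leqslant j\leqslant\mu$, and let $r\in\mathcal L^\mu$ satisfy $r(\infty)=0$. Then there is a frequency-wise solution $Q'$ with $p$ fields and entries in $\mathcal L$ such that $Q'(\infty)=Q(\infty)$ and*

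$$
Q'_{11}-Q_{11}-\gamma re_j^{\rm T}\in\mathcal H^{\mu\times\mu},
$$

*where $e_j$ is the $j$th standard basis vector.*

**Proof.** Define $h_1,h_2\in\mathcal L^m$ and scalars $\pi_{ab}$ by

$$
h_1^\sim:=-\gamma e_j^{\rm T}Y^{-1},\qquad h_2:=(r,0),\qquad \pi_{ab}:=h_a^\sim\boldsymbol\Pi h_b.
$$

Introduce an auxiliary input field $c=(c_1,c_2)$ and output field $b=(b_1,b_2)$ by

$$
\begin{aligned}
b_2&=c_2+\gamma\zeta_j-\tfrac12\pi_{11}c_1,\\
b_1&=c_1+h_2^\sim Y\eta+\pi_{21}c_1+\tfrac12\pi_{22}b_2,\\
(\xi,z)&=Q\eta+h_1c_1+h_2b_2.
\end{aligned} \tag{11}
$$

On $\mathcal Z$, we have $\overline{\pi_{ab}}=-\pi_{ba}$ and $h_1^*Y\eta=-\gamma\zeta_j$. Therefore, (9) gives

$$
\begin{aligned}
\mathcal J&=2i\operatorname{Im}\big[\bar c_1(-\gamma\zeta_j+\tfrac12\pi_{11}c_1)+\bar b_2(h_2^*Y\eta+\pi_{21}c_1+\tfrac12\pi_{22}b_2)\big]\\
&=2i\operatorname{Im}\big[\bar c_1(c_2-b_2)+\bar b_2(b_1-c_1)\big]\\
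&=c^*Jc-b^*Jb.
\end{aligned} \tag{12}
$$

Let $a=(a_1,a_2)$ be the last field of $z$. The last two entries of $h_2$ vanish, so $a=a^0+\rho c_1$, where $a^0$ and $\rho$ are the last two entries of $Q\eta$ and $h_1$, respectively. Choose $\varepsilon>0$ with $\varepsilon\max_{\mathcal Z}|\rho_1|<1$. By Lemma 17(b), choose an all-pass function $\beta_0$ which multiplies $\pi_{11}$ and all entries of $Q$, $h_1$ and $r$ into $\mathcal H$. Put $\beta:=\beta_0^3$, and close the loop

$$
c_1=\varepsilon\beta a_1,\qquad c_2=\varepsilon^{-1}\beta a_2.
$$

Its unique solution is

$$
c_1=\frac{\varepsilon\beta}{1-\varepsilon\beta\rho_1}\,a_1^0,\qquad c_2=\varepsilon^{-1}\beta(a_2^0+\rho_2c_1). \tag{13}
$$

Let $z'$ be obtained from $z$ by replacing $a$ with $(\varepsilon^{-1}b_1,\varepsilon b_2)$, and define $Q'$ by $(\xi,z')=Q'\eta$. This replacement adds $b^*Jb-a^*Ja$ to the form (7). Since $|\beta|=1$ on $\mathcal Z$, we have $c^*Jc=a^*Ja$. By (12), the form vanishes on the graph of $Q'$, so that $Q'$ satisfies (6).

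At infinity, $h_1$, $h_2$ and $\gamma$ vanish and $\beta=1$. There $b=c$, and hence $Q'(\infty)=Q(\infty)$.

By Lemma 17(a), the coefficients of $\eta$ in (13) belong to $\beta_0^2\mathcal H$. Let $h_{1,\xi}$ denote the first $\mu$ entries of $h_1$. According to (11), the change in $\xi$ is

$$
\gamma r\zeta_j+h_{1,\xi}c_1+rc_2-\tfrac12r\pi_{11}c_1.
$$

By the choice of $\beta_0$, the last three terms have coefficients in $\mathcal H$. ∎

**Theorem 8.** *Let $p\geqslant1$. A plant family has a $p$-field schedule if and only if it has a frequency-wise solution with $p$ fields. The schedule can be chosen with the same feedthrough matrix $K(\infty)$ as the given solution.*

**Proof.** Necessity is Lemma 4. For sufficiency, Lemma 6 provides a solution $Q$ over $\mathcal L$. Subtracting the first two terms of its expansion at infinity, write the $j$th column of $Q_{11}$ as

$$
q_0(x)+\gamma q_1(x)-\gamma r,\qquad r\in\mathcal L^\mu,\quad r(\infty)=0.
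$$

Lemma 7 moves this column into $\mathcal H^\mu$ and changes the other columns of $Q_{11}$ only by elements of $\mathcal H^\mu$. After doing so for $j=1,\dots,\mu$ in turn, we have $Q_{11}\in\mathcal H^{\mu\times\mu}$.

Now choose an all-pass function $\beta$ which multiplies the other three blocks into $\mathcal H$. The matrix $\operatorname{diag}(I_\mu,\beta I)\,Q\operatorname{diag}(I_\mu,\beta I)$ has entries in $\mathcal H$ and the same value at infinity. It satisfies (6), because (7) is unchanged when $z$ or $w$ is multiplied by a unimodular scalar. Lemma 5 completes the proof. ∎

**Example 9.** The assumption $p\geqslant1$ cannot be omitted. Let $d=p=0$ and $P=\frac{s-1}{s+1}I_2$, with a minimal realization. The matrix $K=-P^\sim$ satisfies $K^\sim JK=J$, $K(\infty)=-I$ and $I-PK=2I$, so it defines a frequency-wise solution. However, the no-go result of [7, Section 7] shows that no coherent controller without vacuum fields stabilizes $P$.

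## 6 A Sufficient Number of Vacuum Fields

In this section, we assume that

$$
\det(I-D(x))\ne0\quad\text{for all }x\in\mathcal X, \tag{14}
$$

which means that the direct connection $u=y$ is well-posed. Put

$$
Q_0:=(I-D)^{-1},\qquad Y_0:=\Lambda(\infty)+\Pi(\infty)Q_0=(I-D^{\rm T})JQ_0.
$$

A continuous real solution of (6) is called *normalized* if $Q(\infty)=\operatorname{diag}(Q_0,I)$. It is then a frequency-wise solution with $K(\infty)=I$.

To obtain a normalized solution, it is enough to achieve

$$
Q_{11}(\infty)=Q_0,\qquad Q_{21}(\infty)=0. \tag{15}
$$

Indeed, the $(2,1)$ block of (6) then gives $Q_{12}(\infty)^{\rm T}Y_0=0$, so that $Q_{12}(\infty)=0$. The $(2,2)$ block shows that $Q_{22}(\infty)$ is symplectic, and we may replace $z$ with $Q_{22}(\infty)^{-1}z$.

**Lemma 10.** *Under (14), there is a normalized solution with $2k$ fields.*

**Proof.** Here $p=\mu$. Write $v=(u,y)$, and let $z',z''\in\mathbb C^\mu$ collect the first and second quadratures of the fields in $z$. Then $z^*Jz=2i\operatorname{Im}(z'^*z'')$. For any $(2\mu\times\mu)$-matrices $\Psi_1,\Psi_2$, direct expansion shows that the Eichler transformations

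$$
\begin{aligned}
(v,z',z'')&\mapsto\big(v+\Psi_1z',\ \ z',\ \ z''-\Psi_1^*J_T(v+\tfrac12\Psi_1z')\big),\\
(v,z',z'')&\mapsto\big(v+\Psi_2z'',\ \ z'+\Psi_2^*J_T(v+\tfrac12\Psi_2z''),\ \ z''\big)
\end{aligned}
$$

preserve $v^*J_Tv+z^*Jz$.

Choose a real matrix $\Sigma$ of order $2\mu$ with $\Sigma^{\rm T}J_T\Sigma=J$. The form $\mathcal J$ vanishes on the subspace $v=\Sigma w$, $z''=0$, in which $z'$ and $w$ are free. Apply the two transformations to this subspace, in the order shown, with

$$
\Psi_1:=\Xi\begin{bmatrix}Q_0\\I\end{bmatrix},\qquad \Psi_2:=\Xi\begin{bmatrix}-Y_0^{-\rm T}\\0\end{bmatrix}.
$$

After the first one, $(\xi,\zeta)=\Xi^{-1}\Sigma w+(Q_0z',z')$, so the subspace is a graph over $(\zeta,w)$. The second one does not change $(\zeta,w)$. The result is the graph of a continuous real solution of (6).

Now let $s=\infty$ and $w=0$. Both blocks of $\Psi_1(\infty)$ equal $Q_0$, so that $\Psi_1^*J_T\Psi_1=0$ there. The first transformation thus gives $(\xi,z',z'')=(Q_0\zeta,\zeta,0)$. By (5), we have $\Psi_2^*J_T\Psi_1=-I$ at infinity, so the second gives $(Q_0\zeta,0,0)$. This proves (15). ∎

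**Lemma 11.** *Suppose (14) holds, $p\geqslant1$ and $d\leqslant2p$. If there is a normalized solution with $p+1$ fields, then there is one with $p$ fields.*

**Proof.** We will make the first field of $z$ almost insensitive to the first quadrature of $w$, and then feed this field back through a squeezer.

Let $t$ be the first column of $Q_{22}$, and let $\varepsilon>0$. The function $E^*t$ maps the manifold $\mathcal Z$, of dimension $d+1<2p+2$, into $\mathbb C^{p+1}$. By smooth approximation and Sard's theorem, there is a continuous nowhere vanishing function $\widehat t$ with $|\widehat t-E^*t|\leqslant\varepsilon^2/2$.

The space $\mathcal Z$ is homotopy equivalent to a circle, and the sphere $S^{2p+1}$ is simply connected. Hence $\widehat t/|\widehat t|$ is null-homotopic and lifts to $\mathrm U(p+1)$. This gives a continuous $g:\mathcal Z\to\mathrm U(p+1)$ with $g\widehat t=|\widehat t|e_{p+1}$. The function

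$$
\widetilde g(s):=Eg(s)E^*+\overline E\,\overline{g(\bar s)}\,E^{\rm T}
$$

is real and unitary, and it commutes with $J$ by (1). Replacing $z$ with $\widetilde gz$ therefore preserves (6) and the norm of $Q_{22}$.

After this replacement, the first entry of $E^*t$ has modulus at most $\varepsilon^2/2$. Since $t$ is real, the same holds for $E^{\rm T}t$. Let $\tau$ be the leading $2\times2$ block of the new $Q_{22}$. Its first column has norm at most $\varepsilon^2$, and its second column is bounded independently of $\varepsilon$. For the symplectic matrix $\theta:=\operatorname{diag}(\varepsilon^{-1},\varepsilon)$, it follows that

$$
\det(I-\theta\tau)=1-\varepsilon^{-1}\tau_{11}-\varepsilon\tau_{22}+\det\tau=1+O(\varepsilon)
$$

uniformly on $\mathcal Z$.

For small $\varepsilon$, the connection $w^{(1)}=\theta z^{(1)}$ between the first fields of $w$ and $z$ can thus be solved uniquely and continuously for $w^{(1)}$. The contributions of these two fields to (7) cancel. Eliminating them gives a continuous real solution of (6) with $p$ fields. It satisfies (15), since $Q(\infty)$ was block diagonal before the connection. ∎

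**Theorem 12.** *Suppose a plant family satisfies (14). If $p\geqslant1$ and $p\geqslant\min\{\lceil d/2\rceil,2k\}$, then the family has a $p$-field schedule with $D_K=I$.*

**Proof.** Start with the solution of Lemma 10. If $p\geqslant2k$, take its direct sum with an identity matrix. Otherwise $d\leqslant2p$, and Lemma 11 can be applied $2k-p$ times. Theorem 8 converts the resulting solution into a schedule. ∎

The schedule in Theorem 12 can be taken polynomial in $x$. Indeed, for $D_K=I$, the solutions of (2) are

$$
A_K=2JR+\tfrac12B_KJB_K^{\rm T}J,\qquad C_K=JB_K^{\rm T}J,
$$

where $B_K$ and the symmetric matrix $R$ are free. Sufficiently close polynomial approximations of $B_K$ and $R$ preserve stability on the cube.

## 7 A Topological Obstruction to Coherent Gain Scheduling

We need two classical facts.

- For $r\geqslant p+1$, we have $\pi_{2p+1}(\mathrm U(r))\cong\mathbb Z$, and the inclusion $\mathrm U(r)\subset\mathrm U(r+1)$ induces an isomorphism on this group [14].
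- The group $\pi_{2p+1}(\mathrm U(p))$ is finite. This follows from the fibrations $\mathrm U(r-1)\to\mathrm U(r)\to S^{2r-1}$ and the finiteness of $\pi_j(S^{2r-1})$ for $j>2r-1$ [15].

By the first fact, a continuous map $G$ from $S^{2p+1}$ to the nonsingular complex matrices has an integer *index*, which is the homotopy class of $\operatorname{diag}(G,I)$. For $p=0$, this is the winding number of $\det G$.

Define the matrices of order $\mu$

$$
G_+:=\begin{bmatrix}E^*M\\E^{\rm T}N\end{bmatrix},\qquad G_-:=\begin{bmatrix}E^{\rm T}M\\E^*N\end{bmatrix}. \tag{16}
$$

By (1) and (5), we have $i\Pi=G_+^*G_+-G_-^*G_-$ on $\mathcal Z$. In particular, $G_+$ is nonsingular wherever $i\Pi$ is positive definite.

**Lemma 13.** *Let $\mathbb B\subset\mathcal Z$ be a closed ball of dimension $2p+2$. Suppose $i\Pi$ is positive definite on $\partial\mathbb B$, and $G_+|_{\partial\mathbb B}$ has nonzero index. Then there is no frequency-wise solution with $p$ fields, and hence no $p$-field schedule.*

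**Proof.** Suppose a solution exists, and write its graph in the form (8). Consider the signals with $\zeta=0$, $w=0$ and $z=Ez_+$, where $\xi\in\mathbb C^\mu$ and $z_+\in\mathbb C^p$ are free. They have $v_+=(G_+\xi,z_+,0)$ and $v_-=(G_-\xi,0,0)$. For $0\leqslant\lambda\leqslant1$, define the $m\times(m-p)$ matrix $R_\lambda$ by

$$
R_\lambda(\xi,z_+):=(G_+\xi,z_+,0)-\lambda S(G_-\xi,0,0).
$$

The only signal in the graph with $(\zeta,w)=0$ is zero. Hence $R_1$ is injective on the whole of $\mathbb B$.

On $\partial\mathbb B$, every $R_\lambda$ is injective. Indeed, a vector in its kernel satisfies $|G_+\xi|^2+|z_+|^2=\lambda^2|G_-\xi|^2$, and it vanishes because $i\Pi$ is positive definite. Therefore $R_0|_{\partial\mathbb B}$ is null-homotopic in the space of injective $m\times(m-p)$ matrices.

Deleting the last $p$ columns is a bundle projection from $\mathrm{GL}_m(\mathbb C)$ onto this space, with fibre homotopy equivalent to $\mathrm U(p)$. It maps $\operatorname{diag}(G_+,I_{2p})$ to $R_0$. By the exact homotopy sequence, the index of $G_+|_{\partial\mathbb B}$ lies in the image of the finite group $\pi_{2p+1}(\mathrm U(p))$ in $\mathbb Z$. It is therefore zero, which is a contradiction. ∎

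In what follows, $d=2p+1$ and

$$
\mathbb B:=\{(x,i\omega):\ |x|^2+(\omega-10)^2\leqslant1\}. \tag{17}
$$

**Example 14.** Let $k=2$, $p=1$ and $d=3$. With $\sigma:=s-10i$, put

$$
\Gamma(s):=\frac3{(\sigma+1)^2}\begin{bmatrix}x_1+\sigma&x_2+ix_3\\-x_2+ix_3&x_1-\sigma\end{bmatrix},\qquad P(s):=\overline E\,\Gamma(s)E^{\rm T}+E\,\overline{\Gamma(\bar s)}\,E^*.
$$

This is a real, stable and strictly proper family, which describes a tunable phase-insensitive amplifier with two channels. Take a continuous Hurwitz realization and $F=0$, so that $M=I$ and $N=P$.

On $\partial\mathbb B$, the singular values of $\Gamma(s)$ are at least $3/2$, whereas $\|\Gamma(\bar s)\|\leqslant3/\sqrt{362}<1$. Hence $i\Pi$ is positive definite there. Up to a constant unitary factor, $G_+=\operatorname{diag}(I,\Gamma)$. The scalar factor in $\Gamma$ has no zeros on $\mathbb B$, and the matrix factor is a homeomorphism of $\partial\mathbb B$ onto $\mathrm{SU}(2)$. The index is therefore $\pm1$.

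Thus this family has no schedule with one vacuum field. By Theorem 12, its restriction along any continuous map from a square into $\mathcal X$ has such a schedule.

**Theorem 15.** *Let $0\leqslant p<2k$ and $d=2p+1$. There is a family of PR plants, polynomial in $x$, whose control channel $(A,B,C,0)$ is stabilizable and detectable and has no $p$-field schedule. No plant family whose matrices are uniformly close enough to these has a $p$-field schedule either. If $p<k$, then $A$ can be chosen constant and Hurwitz.*

**Proof.** Let $\mathcal P$ be the set of real polynomials in $x$ and $\gamma$ which are divisible by $\gamma$. We first note that $\mathcal P$ is dense in the continuous complex functions on the ball (17). The function $\gamma$ maps $\pm i[9,11]$ onto two disjoint conjugate arcs of a circle, which avoid $0$ and have connected complement. A continuous function on one arc extends to the other by conjugate symmetry. By Mergelyan's theorem [16, Chapter 20], its quotient by $\gamma$ is a uniform limit of polynomials in $\gamma$, and symmetrization makes their coefficients real. The Tietze and Weierstrass theorems then account for the dependence on $x$.

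Since $\mu\geqslant p+1$, there is a map $\partial\mathbb B\to\mathrm U(\mu)$ of index one. Extend it radially to a continuous matrix function $g$ on $\mathbb B$ which vanishes at the centre. Through (16), the conditions $G_+=g$ and $G_-=\frac12I$ define a continuous $(2\mu\times\mu)$-matrix $\left[\begin{smallmatrix}M_0\\N_0\end{smallmatrix}\right]$ of full column rank on $\mathbb B$. It satisfies the hypotheses of Lemma 13, which persist under small uniform perturbations.

This matrix is the first block column of a continuous map $\mathbb B\to\mathrm{SL}_{2\mu}(\mathbb C)$. Being null-homotopic, that map is a finite product of elementary matrices $I+fe_ae_b^{\rm T}$, with $a\ne b$ and $f$ continuous [17, Section 7]. Approximate each $f$ by an element of $\mathcal P$. The new product has determinant one and equals $I$ at infinity. Its first block column $\left[\begin{smallmatrix}M\\N\end{smallmatrix}\right]$ thus has full column rank for every $x$ and every $s\ne-1$. For close approximations, it satisfies the hypotheses of Lemma 13.

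Let $l$ bound the degrees of its entries in $\gamma$. A chain of first-order lags gives constant real matrices $A_0$ and $B$, with $A_0$ Hurwitz of even order $l\mu$, such that $(sI-A_0)^{-1}B$ has the blocks $\gamma I,\dots,\gamma^lI$. Then

$$
M=I+F(x)(sI-A_0)^{-1}B,\qquad N=C(x)(sI-A_0)^{-1}B,
$$

with polynomial matrices $F$ and $C$. Put $A:=A_0-BF$. The pair $(A,B)$ is stabilized by $F$, and $M,N$ are the factors in (3).

To check detectability, let $Av=\lambda v$ and $Cv=0$ with $\operatorname{Re}\lambda\geqslant0$. For $u:=-Fv$, we have $v=(\lambda I-A_0)^{-1}Bu$, and hence $M(\lambda)u=N(\lambda)u=0$. Therefore $u=0$ and $v=0$.

If $p<k$, construct $g$ from a map $\partial\mathbb B\to\mathrm U(k)$ of index one instead. Take $M=I$, and let $N\in\mathcal P^{\mu\times\mu}$ approximate $2\overline EgE^{\rm T}$. For the latter function, $i\Pi=EE^*+3\overline EE^{\rm T}$ on $\partial\mathbb B$, and $G_+$ equals $\operatorname{diag}(I,2g)$ up to a constant unitary factor. The hypotheses of Lemma 13 hold again, now with $F=0$ and $A=A_0$.

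In both cases, Lemma 18 of Appendix B embeds $(A,B,C,0)$ in a family of PR plants, and Lemma 13 excludes a $p$-field schedule. For a nearby family, the same gains $F$ and $L$ can be used in (3). The factors $M$ and $N$ then change little on $\mathbb B$, so Lemma 13 still applies. ∎

**Corollary 16.** *Let $d,k\geqslant1$. Consider the continuous families of PR plants over $[-1,1]^d$ with $k$ control and $k$ feedback fields, whose control channels are stabilizable and detectable and satisfy (14). The least $p$ for which all of them have a $p$-field schedule is*

$$
\min\{\lceil d/2\rceil,\ 2k\}.
$$

*If the plants are also required to be stable, the least such $p$ is $\min\{\lceil d/2\rceil,k\}$.*

**Proof.** Sufficiency follows from Theorem 12 and, for stable plants, from the static $k$-field controller $u=w$, $z=y$. If $p$ is below the stated number, then $2p+1\leqslant d$, and $p<2k$ or $p<k$, respectively. Theorem 15 gives a counterexample which depends only on the first $2p+1$ parameters. ∎

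## 8 Conclusion

For controllers with at least one vacuum field, continuous coherent stabilization over a cube has been reduced to a topological problem on the imaginary axis. Under the well-posedness condition (14), this has given the exact worst-case number of vacuum fields. The number depends on the dimension of the parameter, although each individual plant needs at most one field.

The constructions use strong squeezing and all-pass filters of high order. No bounds on these resources, or on the weighted $\mathcal H_2$ and $\mathcal H_\infty$ costs of [7], have been obtained. Such bounds, passive controllers and non-contractible parameter spaces are left for further study.

## Appendix A. Continuous Families of Rational Functions

**Lemma 17.**

*(a) The rings $\mathcal L$ and $\mathcal L_{\mathbb C}$ are invariant under $\sim$ and under $s\mapsto-s$, and their elements without zeros on $\mathcal Z$ are invertible. If $f\in\mathcal H$ and $\max_{\mathcal Z}|f|<1$, then $(1-f)^{-1}\in\mathcal H$.*

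*(b) For finitely many $f_j\in\mathcal L$, there is $\beta\in\mathcal H$ with $\beta^\sim\beta=1$, $\beta(\infty)=1$ and $\beta f_j\in\mathcal H$ for all $j$.*

*(c) Every continuous $g:\mathcal Z\to\mathrm U(m)$ can be uniformly approximated by functions $\widehat g:\mathcal Z\to\mathrm U(m)$ with entries in $\mathcal L_{\mathbb C}$ and $\widehat g(\infty)=g(\infty)$.*

**Proof.** (a) The invariance is immediate. If $f\in\mathcal L$ has no zeros on $\mathcal Z$, its numerator has full degree and no imaginary zeros, so that $1/f\in\mathcal L$. For $f\in\mathcal L_{\mathbb C}$, apply this to $f(s)\overline{f(\bar s)}\in\mathcal L$. In the last assertion, the numerator of $1-f$ is Hurwitz by the maximum modulus principle.

(b) The zeros of a common denominator never cross the imaginary axis. Its monic factor $q$ formed from the zeros in the right half-plane therefore has a constant degree $l$ and continuous real coefficients. Take $\beta(s):=(-1)^lq(s)/q(-s)$.

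(c) The algebra $\mathcal L_{\mathbb C}$ contains the continuous functions of $x$ and the integer powers of $\phi:=(s-1)/(s+1)$. By the Stone-Weierstrass theorem, it is dense in $C(\mathcal Z)$.

Maps $\mathcal Z\to\mathrm U(m)$ are classified up to homotopy by the winding number of the determinant. Hence $g$ is homotopic to $g_0:=\operatorname{diag}(\phi^j,1,\dots,1)$ for some integer $j$. Subdividing the homotopy gives $g=g_0g_1\cdots g_l$, with continuous unitary factors satisfying $\|g_a-I\|<1$ for $a\geqslant1$.

Write $g_a=(I-H_a)(I+H_a)^{-1}$ with $H_a$ continuous and skew-Hermitian. Approximate $H_a$ by a matrix $H$ over $\mathcal L_{\mathbb C}$, and use $(H-H^\sim)/2$ in its place. By (a), this gives a unitary approximation $g'$ of $g$ over $\mathcal L_{\mathbb C}$. Finally, put $\widehat g(s):=g'(s)g'(\infty)^{-1}g(\infty)$. ∎

## Appendix B. Physically Realizable Completion of a Plant Family

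The following is an explicit version, for families, of the addition of noise in [1].

**Lemma 18.** *Let $A,B,C$ be real matrices, polynomial in $x$, of sizes $n\times n$, $n\times\mu$ and $\mu\times n$, with $n$ even. Then $(A,B,C,0)$ is the control channel of a family of PR plants which is polynomial in $x$ and has the state matrix $A$.*

**Proof.** Put $B_1:=(JCJ)^{\rm T}$, so that $CJ+JB_1^{\rm T}=0$. The matrix

$$
\Delta:=AJ+JA^{\rm T}+BJB^{\rm T}+B_1JB_1^{\rm T}
$$

is antisymmetric. Let $B_2$ be the $n\times2n$ matrix whose odd-numbered columns form $I$ and whose even-numbered columns form $\Delta/2$. Then $B_2JB_2^{\rm T}=-\Delta$.

Hence $A$ and the input matrix $[B\ \ B_1\ \ B_2]$ satisfy the first equation in (2). Take the identity feedthrough matrix, and define the output matrix by the second equation. The output fields associated with $B_1$ have the output matrix $C$ and no feedthrough from $u$. Designate them as $y$. ∎
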